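# RANK BUYS SMOOTHNESS: THE MINIMAX COMPLEXITY OF LORA UNDER GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized smoothness lets the Hessian norm of a loss grow with its gradient norm. For full fine-tuning this growth is asymptotically free, because clipping drives the gradient down and the curvature falls with it. We show that low-rank adaptation (LoRA) must pay for the growth under every optimizer, and we determine the price. Suppose that the curvature is at most $L_0$ plus $L_1$ times the Euclidean norm of the top $k$ singular values of the gradient. With loss gap $\Delta$ and noise variance $\sigma^2$, the minimax number of queries needed to find a nontrivial $\epsilon$-stationary point of rank-$r$ LoRA is, for small $\epsilon$,

$$\Theta\left(\Big(L_0+L_1^2\Delta\min\{1,k/r\}\Big)\Big(\frac{\Delta^3}{\epsilon^4}+\frac{\sigma^2\Delta^5}{\epsilon^8}\Big)\right).$$

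The lower bound holds for all randomized algorithms. The upper bound comes from a method that keeps rank in reserve and spends it when the gradient is large. The same smoothness factor governs stationarity in weight space, where the exponents of $\epsilon$ agree with those of full fine-tuning. The characterization extends to every sub-quadratic power law. Under quadratic growth, the cost of LoRA can exceed that of full fine-tuning by a factor exponential in $\Delta$.

## 1 INTRODUCTION

LoRA fine-tunes a pretrained weight matrix by adding a product $BA$ of rank at most $r$ (Hu et al., 2022). Write $F(X)$ for the loss at the update $X$, and set $J(B,A):=F(BA)$. Recent analyses bound the cost of making $\|\nabla J\|_F$ small without assuming bounded factors (Mu & Klabjan, 2025; Wang et al., 2026). Anonymous (2026) carried this theory over to generalized smoothness, $\|\nabla^2F\|_{\rm op}\le\ell(\|\nabla F\|_F)$, and obtained the rates $\epsilon^{-4}$ for LoRA-GD and $\epsilon^{-8}$ for LoRA-SGD.

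These results leave open the issue that generalized smoothness was introduced to address. Without a rank constraint, clipping replaces the largest curvature on the initial sublevel set by $\ell(0)$ in the leading term of the complexity (Zhang et al., 2020). The upper bounds of Anonymous (2026) still contain the largest curvature. The accompanying lower bounds use 1-smooth losses and cover only stepsize rules, so they cannot tell whether this dependence is necessary. Neither involves the rank. This leads to our question: *can any LoRA optimizer exploit generalized smoothness as full fine-tuning does, and how much rank does it need?*

The obstacle is that the weight gradient need not vanish at a stationary point of LoRA. Its component normal to the low-rank matrices can stay large, and then large curvature is permitted in every direction. Unused rank offers a remedy, since a large gradient can be converted into a large decrease of the loss by adding new directions. The total decrease is bounded by $\Delta$, so a budget of $r/k$ such steps limits the gradient at all other iterations. We prove that this trade is optimal.

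The contributions are as follows.

- **The price of generalized smoothness.** Let $L(U)$ be the curvature bound that $\ell$ gives at loss gap $U$. Under the usual Frobenius-norm assumption, the leading term of the complexity has a factor between $L(c\Delta)$ and $L(C\Delta)$, at every rank. Clipping, momentum and preconditioning cannot reduce it to $\ell(0)$.
- **An exact law for the rank.** If the top $k$ singular values of the gradient control the curvature and $\ell$ has sub-quadratic power growth, the optimal factor is $\Theta(L(\Delta\min\{1,k/r\}))$. A rank-adaptive method attains it. LoRA-GD and LoRA-SGD from a fixed initialization gain nothing from rank in the worst case.
- **Tight rates for all algorithms.** The bounds match in $\epsilon$, $\sigma$ and $\Delta$ without logarithmic factors. They allow arbitrary queries and arbitrarily unbalanced output factors.

## 2 Related Work

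**LoRA convergence theory.** Mu & Klabjan (2025) removed the bounded-factor assumption. Wang et al. (2026) obtained $O(\epsilon^{-4})$ for LoRA-GD and $O(\epsilon^{-8})$ for a normalized momentum method on smooth losses. The closest work to ours is Anonymous (2026), whose setting we adopt. Rank enters the rates of randomized variants through the quality of a random sketch (Malinovsky et al., 2024). The effect studied here is present even when the whole gradient is observed. Appendix D compares the guarantees.

**Optimization under generalized smoothness.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness, and Li et al. (2023) extended it to general $\ell$. Sharper analyses of clipped and normalized methods include Koloskova et al. (2023), Tyurin (2025) and Liang & Luo (2026). They treat unconstrained problems, where the gradient that controls the curvature is also the quantity being made small.

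**Lower bounds for nonconvex stationarity.** Carmon et al. (2020) and Arjevani et al. (2023) determined the complexity of smooth unconstrained optimization with exact and noisy gradients. We use their hard function as an input to a reduction.

**Rank-adaptive methods.** Adding leading singular directions of the gradient is an established idea (Shalev-Shwartz et al., 2011; Gao & Absil, 2022). Our rank-preserving step follows the retraction-free step of Schneider & Uschmajew (2015). The new elements are the rule for spending rank, the resulting curvature bound, and its optimality.

## 3 Problem Setup

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For $k\in\{1,2,\dots,\infty\}$, let $[G]_k$ be a best approximation of $G$ of rank at most $k$. Then $\|G\|_{(k)}:=\|[G]_k\|_F$ is a norm, and $\|G\|_{(k)}\le\|G\|_F$. The letters $c,C$ denote positive absolute constants.

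**Generalized smoothness.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing.

**Definition 3.1** ($(\ell,k)$-smoothness)**.** A function $F\in C^2(\mathbb R^{m\times n})$ is $(\ell,k)$-smooth if

$$\|\nabla^2F(X)\|_{\rm op}\le\ell\big(\|\nabla F(X)\|_{(k)}\big)\qquad\text{for all }X.$$

The class grows with $k$. The case $k=\infty$ is the definition used by Anonymous (2026).

**Why finite $k$?** The parameter $k$ can express the intrinsic rank of a task. Consider multinomial logistic regression with features $\|x_i\|\le1$ and labels $y_i$. Suppose that a matrix $U$ of rank $k$ and unit Frobenius norm satisfies $(e_{y_i}-e_j)^\top Ux_i\ge\gamma>0$ for all $i$ and all $j\ne y_i$. Let $\pi$ be the average probability that the model assigns to wrong labels. Then

$$\|\nabla^2F\|_{\rm op}\le2\pi,\qquad \|\nabla F\|_{(k)}\ge-\langle\nabla F,U\rangle\ge\gamma\pi.$$

So $F$ is $(\ell,k)$-smooth with $\ell(u)=L_0+2u/\gamma$, for every $L_0>0$.

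**Curvature at a given loss gap.** Define

$$\Psi(g):=\int_0^g\frac{u\,du}{\ell(u)},\qquad L(U):=\ell\big(\Psi^{-1}(U)\big),\qquad \vartheta:=\min\{1,k/r\}.\tag{1}$$

We assume $\Psi(\infty)=\infty$, which holds whenever $\ell(u)=O(u^2)$. By Lemma A.2, $L(U)$ bounds the Hessian norm wherever $F-F_\star\le U$, where $F_\star:=\inf F$. Some statements also use the following condition.

**Assumption 3.2** (Power growth)**.** For some $a\in[0,2)$, the function $\ell(u)/u^a$ is nonincreasing.

It holds for every $\ell(u)=L_0+L_1u^a$ with $0\le a<2$.

**Stationarity.** Let $\Pi_X^{\rm row}$ and $\Pi_X^{\rm col}$ be the orthogonal projectors onto the row and column spaces of $X$, and put

$$\mathcal T(X):=\max\big\{\|\nabla F(X)\Pi_X^{\rm row}\|_F,\ \|\Pi_X^{\rm col}\nabla F(X)\|_F\big\}.$$

This is within a factor $\sqrt2$ of the norm of the gradient projected onto the tangent space at $X$.

**Definition 3.3** ($\epsilon$-solution)**.** Let $X_0$ be a reference point with $F(X_0)-F_\star\le\Delta$. A pair $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times n}$ with $F(BA)\le F(X_0)+\Delta$ is

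- a *factor $\epsilon$-solution* if $\|\nabla J(B,A)\|_F\le\epsilon$;
- a *tangent $\epsilon$-solution* if $\mathcal T(BA)\le\epsilon$.

The first measure is the one used in the LoRA literature. The second is directly comparable with $\|\nabla F\|_F$ in full fine-tuning. Some condition on the loss is unavoidable in a statement about all algorithms, because $(0,0)$ is stationary for every $F$. Ours is met by any descent method started at $X_0$.

To treat both measures together, set

$$\nu:=\begin{cases}\epsilon^2/\Delta&\text{for factor solutions,}\\ \epsilon&\text{for tangent solutions,}\end{cases}\qquad\quad \mathcal N:=\frac{\Delta}{\nu^2}\Big(1+\frac{\sigma^2}{\nu^2}\Big).\tag{2}$$

**Oracle and minimax complexity.** An instance consists of an $(\ell,k)$-smooth $F$ in any dimensions, an oracle, and a known $X_0$ with

$$\operatorname{rank}X_0\le1,\qquad \|X_0\|_F\le\Delta/\nu,\qquad F(X_0)-F_\star\le\Delta.$$

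The norm condition holds for any fixed $X_0$ once $\epsilon$ is small. A query at $X$ returns $F(X)$ and a fresh unbiased estimate of $\nabla F(X)$ with mean squared Frobenius error at most $\sigma^2$. Queries may have any rank. Let $\mathsf Q$ be the least number of queries with which a randomized algorithm returns an $\epsilon$-solution with probability at least $3/4$ on every instance.

"For small $\epsilon$" means for $\epsilon\le\epsilon_0$, where $\epsilon_0$ depends on $\ell,\Delta,r,k$ but not on $\sigma$ or the dimensions.

## 4 Minimax Complexity under Generalized Smoothness

### 4.1 Upper Bound

The algorithm has a threshold $g_\star$, a step length $h$, a weight decay $\mu$ and a horizon $T$, all specified in Appendix B.

**Rank-adaptive descent.** For $t=0,\dots,T-1$, estimate the gradient at $X_t$ by $\widehat G_t$, and let $\widehat g_t:=\|\widehat G_t\|_{(k)}$.

1. *Growth step.* If $\widehat g_t>g_\star$, set
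$$X_{t+1}=X_t-\frac{[\widehat G_t]_k}{2\ell(4\widehat g_t)}.$$
Abort if this makes the rank exceed $r$.
2. *Subspace step.* Otherwise let $P_t$ be whichever of $(\widehat G_t+\mu X_t)\Pi^{\rm row}_{X_t}$ and $\Pi^{\rm col}_{X_t}(\widehat G_t+\mu X_t)$ has the larger Frobenius norm. Set $X_{t+1}=X_t-hP_t/\|P_t\|_F$, with no move if $P_t=0$.

Finally choose $t<T$ uniformly. From the singular value decomposition $X_t=U\Sigma V^\top$, return $B=U\Sigma^{1/2}$ and $A=\Sigma^{1/2}V^\top$, padded with zeros.

A subspace step amounts to updating one factor and cannot raise the rank. The algorithm uses no function values.

**Theorem 4.1** (Upper bound)**.** *For both kinds of solution and for small $\epsilon$, rank-adaptive descent gives*

$$\mathsf Q\le C\,L(128\Delta)\,\mathcal N.$$

*Under Assumption 3.2 it also gives*

$$\mathsf Q\le C\,L\Big(\frac{256\,\vartheta\Delta}{2-a}\Big)\,\mathcal N.$$

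**Proof sketch.** The threshold makes each growth step lower the regularized loss by more than $2\vartheta\Delta$. Hence there are fewer than $1/\vartheta$ growth steps, and the rank never runs out. At all other iterations the curvature is at most $\ell(4g_\star)$. Weight decay keeps $\|X_t\|_F=O(\Delta/\nu)$, which converts a tangent gradient of order $\nu$ into a factor gradient of order $\sqrt{\Delta\nu}$. Appendix B contains the proof.

### 4.2 Lower Bound

**Theorem 4.2** (Lower bound for all algorithms)**.** *For all $\ell,r,k,\Delta,\sigma$, for both kinds of solution, and for small $\epsilon$,*

$$\mathsf Q\ge c\,L(c\,\vartheta\Delta)\,\mathcal N.$$

*With fewer queries, every randomized algorithm succeeds with probability at most $1/4$ on some instance. The norm of the reference point in the hard instances does not depend on $\epsilon$.*

**Proof sketch.** On a $4r\times4r$ block of $X$, the loss slopes steeply toward a cone around the identity matrix. No matrix of rank at most $r$ enters this cone, so the gradient is large at every feasible point. This permits curvature $L(c\vartheta\Delta)$, which we use to place a hard smooth problem on another block. That problem is switched off inside the cone before the slope decays.

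Factor solutions need a further argument, since an algorithm can shrink $\nabla J$ by refactorizing the same $X$. We use the identity

$$\nabla_BJ\;\nabla_AJ=\nabla F(X)\,X^\top\,\nabla F(X),\tag{3}$$

whose right side does not depend on the factorization. The construction keeps this matrix large until the hard problem is solved. Appendix C contains the proof.

## 5 The Role of the Rank

### 5.1 The Exact Law

Under Assumption 3.2, a constant factor in the argument of $L$ changes its value by at most a constant factor (Lemma A.3). The two theorems therefore match.

**Corollary 5.1** (Minimax complexity)**.** *Under Assumption 3.2, let $L_r:=L(\Delta\min\{1,k/r\})$. For small $\epsilon$, with constants depending only on $a$,*

$$\mathsf Q=\Theta\Big(\frac{L_r\Delta^3}{\epsilon^4}+\frac{L_r\sigma^2\Delta^5}{\epsilon^8}\Big)\quad\text{for factor solutions,}$$

$$\mathsf Q=\Theta\Big(\frac{L_r\Delta}{\epsilon^2}+\frac{L_r\sigma^2\Delta}{\epsilon^4}\Big)\quad\text{for tangent solutions.}$$

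Full fine-tuning obeys the second formula with $\ell(0)$ in place of $L_r$ (Remark B.1).

Table 1: The smoothness factor multiplying $\mathcal N$, up to constants.

| $\ell(u)$ | Full fine-tuning | LoRA, $r\le k$ | LoRA, $r>k$ |
|---|---|---|---|
| $L_0+L_1u$ | $L_0$ | $L_0+L_1^2\Delta$ | $L_0+L_1^2\Delta k/r$ |
| $L_0+L_1u^a$, $a<2$ | $L_0$ | $L_0+(L_1^2\Delta^a)^{1/(2-a)}$ | $L_0+(L_1^2(\Delta k/r)^a)^{1/(2-a)}$ |
| $L_0+L_2u^2$ | $L_0$ | $L_0e^{\Theta(L_2\Delta)}$ | $L_0$ once $r\ge512kL_2\Delta$ |

The last row uses $L(U)=L_0e^{2L_2U}$ and Remark B.2. In the first row, each doubling of the rank beyond $k$ halves the $L_1$ term. When $L_1^2\Delta\gg L_0$, a rank of order $kL_1^2\Delta/L_0$ is necessary and sufficient to recover the factor of full fine-tuning. This rank does not depend on $\epsilon$ or on the dimensions.

### 5.2 Standard Updates Do Not Attain the Law

LoRA-SGD, which is LoRA-GD when $\sigma=0$, uses one oracle response $\widehat G_t$ in the update

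$$B_{t+1}=B_t-\eta_t\widehat G_tA_t^\top,\qquad A_{t+1}=A_t-\eta_tB_t^\top\widehat G_t.\tag{4}$$

**Proposition 5.2** (No gain from rank)**.** *Let $k=1$, let $r$ be arbitrary and let $\epsilon$ be small. In sufficiently large dimensions, fix any initial factors, for example any factorization of the reference point. Fix also any rule that chooses $\eta_t$ from the past and current oracle responses. There is an instance on which, with probability at least $3/4$, none of the first $c\,L(c\Delta)\mathcal N$ iterates of (4) is a factor $\epsilon$-solution.*

Under $(L_0,L_1)$ growth, rank-adaptive descent thus improves on every such rule, including clipping, by a factor of order $\min\{r,\,1+L_1^2\Delta/L_0\}$ in the worst case. The instance may depend on the initial factors.

## 6 Conclusion

A rank constraint prevents optimizers from escaping the high curvature that generalized smoothness allows. Rank in excess of $k$ reduces this curvature, by exactly as much as dividing the loss gap by $r/k$ would.

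These are worst-case results in high dimension, and we report no experiments. The algorithm reads the weight gradient and knows the problem parameters. Without Assumption 3.2, our bounds for $r>k$ need not match. Whether randomly initialized LoRA-GD benefits from rank also remains open.

## A TECHNICAL TOOLS UNDER GENERALIZED SMOOTHNESS

Let $F$ be $(\ell,k)$-smooth and bounded below. The first two lemmas adapt estimates of Li et al. (2023); see also Anonymous (2026, Appendix A).

**Lemma A.1** (Local descent)**.** *If $g>0$, $\|\nabla F(X)\|_{(k)}\le g$ and $\|S\|_F\le g/\ell(2g)$, then*

$$F(X+S)\le F(X)+\langle\nabla F(X),S\rangle+\tfrac12\ell(2g)\|S\|_F^2.$$

*Proof.* Suppose that $\|\nabla F(X+\tau S)\|_{(k)}$ first reaches $2g$ at some $\tau<1$. Up to that point the Hessian norm is at most $\ell(2g)$. The gradient has therefore moved by at most $\tau g<g$ in Frobenius norm, a contradiction. So the Hessian bound holds on the whole segment, and Taylor's theorem applies. □

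**Lemma A.2** (Gradient bound)**.** *For every $X$, $\Psi(\|\nabla F(X)\|_F)\le F(X)-F_\star$.*

*Proof.* Run gradient flow from $X$, and write $G$ for the gradient along it. Since $\int\|G\|_F^2\,dt\le F(X)-F_\star$, the flow exists for all time and $\liminf\|G\|_F=0$. Moreover,

$$\frac{d}{dt}\Psi(\|G\|_F)=-\frac{\langle G,\nabla^2F[G]\rangle}{\ell(\|G\|_F)}\ge-\|G\|_F^2=\frac{d}{dt}F.$$

Thus $F-\Psi(\|G\|_F)$ is nonincreasing, and its limit is at least $F_\star$. □

**Lemma A.3** (Scaling)**.** *For $\theta\ge1$ and $g>0$, we have $\Psi(g)\ge g^2/(2\ell(g))$ and $\Psi(\theta g)\le\theta^2\Psi(g)$. Under Assumption 3.2,*

$$\Psi(g)\le\frac{g^2}{(2-a)\ell(g)},\qquad L(\theta U)\le\theta^{a/(2-a)}L(U).$$

*Proof.* The first two bounds follow from monotonicity of $\ell$ and the identity $\Psi(\theta g)=\theta^2\int_0^gu\,du/\ell(\theta u)$. The third follows from $\ell(u)\ge\ell(g)(u/g)^a$ for $u\le g$. Finally, $\ell(\theta u)\le\theta^a\ell(u)$ gives $\Psi(\theta g)\ge\theta^{2-a}\Psi(g)$. Hence $\Psi^{-1}(\theta U)\le\theta^{1/(2-a)}\Psi^{-1}(U)$, and applying $\ell$ proves the last bound. □

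## B Proof of the Upper Bound

### B.1 Parameters and gradient estimates

Call $g_\star>0$ *admissible* if one of the following holds:

(i) $u^2>256\,\vartheta\Delta\,\ell(u)$ for all $u>4g_\star$;

(ii) $\Psi(g_\star/2)\ge2\Delta$.

Fix an admissible threshold and set

$$L_\star=\ell(4g_\star),\qquad \delta=\frac{\nu}{344^2},\qquad h=\frac{\delta}{L_\star},\qquad \mu=\frac{\delta^2}{\Delta},\qquad T=\Big\lfloor\frac{L_\star\Delta}{4\delta^2}\Big\rfloor.$$

For small $\epsilon$ we have $\delta\le g_\star/16$, $\mu\le L_\star$ and $T\ge L_\star\Delta/(8\delta^2)$.

The estimator is a median-of-means selection in the style of Nemirovski & Yudin (1983). Form three independent averages, each of $1+\lfloor10^4\sigma^2/\delta^2\rfloor$ responses at $X_t$. Let $\widehat G_t$ be a member of a closest pair among them. The total number of queries is $O(L_\star\mathcal N)$.

Put $e_t=\|\widehat G_t-\nabla F(X_t)\|_F$, and let $\bar e$ be the median of the three errors. The closest pair is at distance at most $2\bar e$ and contains an average with error at most $\bar e$. Hence $e_t\le3\bar e$. Each average has mean squared error at most $(\delta/100)^2$, and $\bar e$ is at most half the sum of the errors. Conditionally on the past,

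$$\mathbb E\,e_t\le\frac{\delta}{20},\qquad \mathbb P(e_t>x)\le3\Big(\frac{3\delta}{100x}\Big)^4.$$

The second bound holds because two of the three errors must exceed $x/3$. Since $T=O(\delta^{-2})$, Markov's inequality and a union bound show that the event

$$\mathcal E=\Big\{\sum_{t<T}e_t\le T\delta,\quad \max_{t<T}e_t\le g_\star/8\Big\}$$

has probability at least $19/20-O(\delta^2)$. We analyze the iteration without the abort rule and show that on $\mathcal E$ the rule is never needed.

### B.2 Descent and the rank budget

Let $F_\mu(X)=F(X)+\frac\mu2\|X\|_F^2$, and work on $\mathcal E$. Suppose that

$$F_\mu(X_t)\le F(X_0)+\Delta.\tag{5}$$

Then

$$F(X_t)-F_\star\le2\Delta,\qquad \|X_t\|_F\le2\Delta/\delta,\qquad \mu\|X_t\|_F\le2\delta\le g_\star/8.\tag{6}$$

**Growth steps.** Under (ii), Lemma A.2 gives $\widehat g_t\le g_\star/2+e_t<g_\star$, so no growth step occurs. Under (i), apply Lemma A.1 with $g=2\widehat g_t$. We have $\|\nabla F_\mu(X_t)-\widehat G_t\|_F\le\widehat g_t/4$ and $\mu\le\ell(4\widehat g_t)$. Therefore

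$$F_\mu(X_t)-F_\mu(X_{t+1})\ge\frac{3\widehat g_t^{\,2}}{8\ell(4\widehat g_t)}-\frac{\widehat g_t^{\,2}}{4\ell(4\widehat g_t)}=\frac{(4\widehat g_t)^2}{128\,\ell(4\widehat g_t)}>2\vartheta\Delta.\tag{7}$$

**Subspace steps.** Here $\|\nabla F(X_t)\|_{(k)}\le2g_\star$ and $h\le2g_\star/L_\star$. Also $\langle\widehat G_t+\mu X_t,P_t\rangle=\|P_t\|_F^2$. Lemma A.1 with $g=2g_\star$ gives

$$F_\mu(X_{t+1})\le F_\mu(X_t)-h\|P_t\|_F+he_t+L_\star h^2.\tag{8}$$

**Summation.** The parameters satisfy

$$\tfrac\mu2\|X_0\|_F^2\le\tfrac\Delta2,\qquad h\sum_{t<T}e_t\le\tfrac\Delta4,\qquad TL_\star h^2\le\tfrac\Delta4.$$

Summing (7) and (8) proves (5) for every $t\le T$, by induction. Let $j$ be the number of growth steps. Since $F_\mu\ge F_\star$, the same sum gives

$$2\vartheta\Delta\,j+h\sum_{\text{subspace steps}}\|P_t\|_F\le2\Delta,\tag{9}$$

with strict inequality if $j\ge1$. Thus $j<1/\vartheta$. If $k\ge r$, then $j=0$. If $k<r$, every iterate has rank at most $1+jk\le r$. In both cases the algorithm does not abort.

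### B.3 Proof of Theorem 4.1

By (9), the sum of $\|P_t\|_F+e_t$ over subspace steps is at most $2\Delta/h+T\delta\le17T\delta$. So all but at most $T/10$ of these steps satisfy

$$\mathcal T(X_t)\le\|P_t\|_F+e_t+\mu\|X_t\|_F\le172\,\delta\le\nu.$$

At such an iterate, (6) shows that the returned factors satisfy

$$\|\nabla J\|_F^2\le2\|X_t\|_{\rm op}\,\mathcal T(X_t)^2\le344^2\Delta\delta=\Delta\nu.$$

By (2) and (5), the pair is an $\epsilon$-solution of the required kind. The failure probability is at most $1/20+O(\delta^2)+1/10+r/T$, which is below $1/4$ for small $\epsilon$.

It remains to choose the threshold. The value $g_\star=2\Psi^{-1}(2\Delta)$ satisfies (ii), and Lemma A.3 gives $L_\star\le L(128\Delta)$. Under Assumption 3.2, the choice $4g_\star=\Psi^{-1}(256\vartheta\Delta/(2-a))$ satisfies (i), because $u^2/\ell(u)\ge(2-a)\Psi(u)$. □

*Remark B.1* (Full fine-tuning). Remove the projectors and the abort rule, and fix $g_\star$ with $\ell(4g_\star)\le2\ell(0)$. By Lemma A.2, $\widehat g_t$ stays bounded on $\mathcal E$. Each growth step therefore gains an amount bounded below independently of $\epsilon$. The same proof finds $\|\nabla F\|_F\le\epsilon$ in $O(\ell(0)\mathcal N)$ queries, with $\nu=\epsilon$. The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) for $\ell(0)$-smooth functions match this.

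*Remark B.2* (Quadratic growth). Let $\ell(u)=L_0+L_2u^2$ and $512\,\vartheta L_2\Delta\le1$. Then $4g_\star=\sqrt{512\,\vartheta\Delta L_0}$ satisfies (i), and $L_\star\le2L_0$.

## C Proof of the Lower Bound

We start from a known hard function $f$ and turn it into a bounded smooth function $H$ of a matrix. We then extend $H$ from the low-rank matrices to an $(\ell,k)$-smooth loss.

### C.1 The unconstrained hard function

**Lemma C.1** (Carmon et al., 2020; Arjevani et al., 2023)**.** *There are absolute constants $c_0,c_0'>0$ with the following property. For $0<\omega\le c_0$ and $\varsigma\ge0$, there are a dimension $d$ and a random $f\in C^\infty(\mathbb R^d)$ such that*

$$f\ge0,\qquad f(0)\le1,\qquad \|\nabla^2f\|_{\rm op}\le1,\qquad \|\nabla f(x)-c_0'x\|\le1.\tag{10}$$

*There is an oracle that returns $f(x)$ and an unbiased gradient of variance at most $\varsigma^2$. For every randomized algorithm, with probability at least $3/4$, its first $c_0\omega^{-2}(1+\varsigma^2\omega^{-2})$ queries to this oracle all satisfy $\|\nabla f(x)\|>\omega$.*

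This is the construction for randomized algorithms in Arjevani et al. (2023, Section 4), in rescaled form. Their function $\widehat F$ is $\|x\|^2/10$ plus a randomly rotated chain of length $T$. The chain has values $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. For a parameter $\pi\in(0,1]$, the oracle has variance $O((1-\pi)/\pi)$. With probability at least $3/4$, the first $\Omega(T/\pi)$ queries have $\|\nabla\widehat F\|\ge1/2$. To obtain Lemma C.1, scale lengths by a multiple of $\omega$ and values by a multiple of $\omega^2$, and add a constant. Take $T$ to be a small multiple of $\omega^{-2}$, and $1/\pi=1+c\varsigma^2/\omega^2$.

Define

$$\rho=\sqrt{1+f},\qquad w=1-\rho^{-1}+\omega\rho,\qquad\text{so that}\qquad\nabla w=(\rho^{-2}+\omega)\nabla\rho.$$

Since $\|\nabla f\|^2\le2f$, we have $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|_{\rm op}\le2$. Hence $w\ge0$ has uniformly bounded first and second derivatives. By (10), $c(1+\|x\|)\le\rho(x)\le2+\|x\|$. Also $\langle\nabla f(x),x\rangle\ge c_0'\|x\|^2/2$ for $\|x\|\ge R:=2/c_0'$. It follows that, for absolute constants $C_1\ge1$ and $c_1>0$,

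$$w(x)\le4\quad\text{and}\quad\|x\|\,\|\nabla w(x)\|\le C_1\qquad\text{if }\|x\|\le1/\omega,\tag{11}$$

$$\langle\nabla w(x),x\rangle\ge c_1\omega\|x\|\qquad\text{if }\|x\|\ge R,\tag{12}$$

$$\|\nabla w(x)\|\ge c_1\omega\qquad\text{if }\|x\|\le R\text{ and }\|\nabla f(x)\|>\omega.\tag{13}$$

### C.2 Hard functions of a matrix

Let $X$ be square, with diagonal blocks $Z\in\mathbb R^{(d+1)\times(d+1)}$ and $Y\in\mathbb R^{N\times N}$, where $N=4r$. Write

$$Z=\begin{pmatrix}t&q^\top\\p&W\end{pmatrix},\qquad z=\sqrt{\|p\|^2+\|q\|^2+\|W\|_F^2},$$

with $t\in\mathbb R$ and $p,q\in\mathbb R^d$. Set

$$C_2=5+4C_1,\qquad K_0=C_2^2+14,\qquad K=2K_0.$$

Fix a smooth nondecreasing $\zeta$ that is the identity on $[0,K]$ and constant on $[K+1,\infty)$.

**Factor solutions.** Let $b$ be a large absolute constant. For $t>0$, put $s=\sqrt{\omega t}/b$ and

$$\widetilde H=(C_2-s)^2+s\big(w(p)+w(q)\big)+\frac1t+\frac{b^6z^2}{t^2}.\tag{14}$$

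All four terms are nonnegative. On the set $\{\widetilde H\le K+1\}$,

$$t\ge\frac1{K+1},\qquad s\le C_2+\sqrt{K+1},\qquad z\le\frac{\sqrt{K+1}\,t}{b^3}=\frac{\sqrt{K+1}\,s^2}{b\,\omega}.$$

For large $b$ this gives

$$z\le\min\{t,1/\omega\}.\tag{15}$$

In the variable $Z$, the set is a compact subset of $\{t>0\}$. The first two derivatives of $\widetilde H$ are bounded on it by absolute constants. Define $H=\zeta(\widetilde H)$, extended by its constant value to $t\le0$. The reference point is $\bar X_0=e_1e_1^\top$, where $H\le C_2^2+9$.

**Lemma C.2** (A bound independent of the factorization)**.** *Let $b$ be large and then $\omega$ small. If $H<K$ and $\|\nabla f(p)\|,\|\nabla f(q)\|>\omega$, then $M:=\nabla_ZH\,Z^\top\nabla_ZH$ satisfies $\|M\|_*\ge\omega/b^2$.*

*Proof.* Near such a point $H=\widetilde H$. With $\kappa=2b^6/t^2$, differentiation gives

$$\nabla_ZH=\begin{pmatrix}-\gamma&v^\top\\u&\kappa W\end{pmatrix},\qquad u=\kappa p+s\nabla w(p),\qquad v=\kappa q+s\nabla w(q),$$

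where

$$\gamma t=\theta+\kappa z^2,\qquad \theta=s(C_2-s)-\frac s2\big(w(p)+w(q)\big)+\frac1t.$$

The diagonal blocks of $M$ are

$$M_{11}=\gamma\big(\gamma t-p^\top u-q^\top v\big)+u^\top Wv,$$

$$M_{22}=t\,uv^\top+\kappa Wqv^\top+\kappa up^\top W+\kappa^2WW^\top W.$$

*Case $s\le1$.* Put $P=\kappa(\|p\|^2+\|q\|^2)$, $\Omega=\kappa\|W\|_F^2$ and $E=2C_1s$. By (11) and (15),

$$\|p\|\|u\|+\|q\|\|v\|\le P+E,\qquad \theta\ge s(C_2-5)=2E.$$

Since $\gamma t=\theta+P+\Omega>0$,

$$tM_{11}\ge(\theta+P+\Omega)(\theta-E+\Omega)+t\,u^\top Wv,$$

$$\langle M_{22},W\rangle\le\Omega(E+P+\Omega)+t\,u^\top Wv.$$

The last terms cancel on subtraction. Using $\theta\ge2E$ and $\theta\ge4s$, we get

$$tM_{11}-\langle M_{22},W\rangle\ge\theta^2/2\ge s^2=\omega t/b^2.$$

The left side equals $\langle M,\operatorname{diag}(t,-W)\rangle$. By (15) it is at most $t\|M\|_*$, which proves the claim.

*Case $s>1$.* Now $t>b^2/\omega$ and $\kappa\le2b^2\omega^2$. If $\|p\|\ge R$, then (12) gives $\|u\|\ge c_1\omega$. Otherwise (13) gives $\|u\|\ge c_1\omega-\kappa R$. So for small $\omega$ we have $\|u\|\ge c_1\omega/2$, and likewise $\|v\|\ge c_1\omega/2$.

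From $\widetilde H<K$ we get $\kappa z^2\le2K$, and hence $\kappa z\le2\sqrt K\,b\omega$. Therefore

$$\|M_{22}\|_{\rm op}\ge t\|u\|\|v\|-2K(\|u\|+\|v\|)-4K^{3/2}b\omega.$$

Both $t\|u\|$ and $t\|v\|$ are at least $c_1b^2/2$. For large $b$ the second term is thus at most half of the first, and

$$\|M\|_*\ge\big(c_1^2b^2/8-4K^{3/2}b\big)\omega\ge\omega.\qquad□$$

**Tangent solutions.** Let $x_1$ be the first row of $X$, viewed as a column vector. In this case we use

$$H=\zeta\big(f(p)+\|x_1-2\sqrt K\,e_1\|^2\big),\qquad \bar X_0=2\sqrt K\,e_1e_1^\top.$$

If $H<K$, then $t\ge\sqrt K$ and $\|x_1\|\le3\sqrt K$. Rows $2,\dots,d+1$ of $\nabla H$ then form the matrix $\nabla f(p)e_1^\top$. Since $x_1$ lies in the row space of $X$, every matrix $G$ with these rows satisfies

$$\|G\,\Pi_X^{\rm row}\|_F\ge\frac{\|Gx_1\|}{\|x_1\|}\ge\frac{\|\nabla f(p)\|}{3}.\tag{16}$$

In both constructions $H$ is nonnegative and independent of $Y$, and $H(\bar X_0)\le K_0-5$. The function $H$ and its first two derivatives are bounded by absolute constants.

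### C.3 Extension to a generalized smooth loss

Define

$$D(Y)=\frac{\operatorname{tr}Y}{\sqrt N}-\frac12\sqrt{1+\|Y\|_F^2}.$$

Then

$$\frac12\le\|\nabla D\|_F\le\frac32,\qquad \|\nabla^2D\|_{\rm op}\le\frac1{2\sqrt{1+\|Y\|_F^2}},\qquad \|Y\|_F\ge2D.\tag{17}$$

If $\operatorname{rank}X\le r$, then $\operatorname{tr}Y\le\sqrt r\,\|Y\|_F$. Since $N=4r$,

$$\operatorname{rank}X\le r\quad\Longrightarrow\quad D(Y)<0.\tag{18}$$

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. By (17), the Hessian norm of $-D+\chi(D)H$ is at most an absolute constant $C_3\ge3$. Set

$$c_2=\frac1{512\,C_3K_0},\qquad g=\Psi^{-1}(c_2\vartheta\Delta),\qquad \Lambda=\ell(g)=L(c_2\vartheta\Delta),$$

$$\alpha=\frac\Delta{K_0},\qquad \lambda=\sqrt{\frac{C_3\alpha}{\Lambda}},\qquad \beta=\frac{\sqrt\vartheta\,\alpha}{8\lambda},\qquad \psi(y)=\frac{C_3\,\ell(\beta y)}{\Lambda}.$$

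Lemma A.3 gives $g^2\le2\Lambda c_2\vartheta\Delta=\beta^2/4$. Consequently,

$$\psi(y)\ge C_3\qquad\text{for }y\ge\tfrac12.\tag{19}$$

Also $\Psi(\beta)\le\Psi(g)+\beta^2/(2\Lambda)$, so

$$\int_0^1\frac{y\,dy}{\psi(y)}=\frac{\Lambda\,\Psi(\beta)}{C_3\beta^2}\le64K_0c_2+\frac1{2C_3}\le\frac14.\tag{20}$$

**The slope.** Let $y(\tau)=1$ for $\tau\le1$. For $\tau\ge1$, let $y$ solve the separable equation

$$y'=-\min\{1,\tau-1\}\,\min\{\psi(y)/4,\ y\}.$$

The solution is positive, nonincreasing and $C^1$. By (20),

$$\int_1^\infty y(\tau)\,d\tau\le1+\int_0^1\Big(\frac{4y}{\psi(y)}+1\Big)dy\le3.$$

Thus $\phi(\tau):=\int_\tau^\infty y$ is positive and $C^2$, with $\phi(-1/2)\le9/2$. The hard instance is

$$\Phi=\phi(D)+\chi(D)H,\qquad F(X)=\alpha\,\Phi(X/\lambda),\qquad X_0=\lambda\bar X_0.\tag{21}$$

**Lemma C.3** (Admissibility)**.** *The function $F$ is nonnegative and $(\ell,k)$-smooth, and $F(X_0)\le\Delta$.*

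*Proof.* Clearly $\Phi\ge0$. Since $D(0)=-1/2$, we have $\Phi(\bar X_0)\le K_0$, which gives $F(X_0)\le\Delta$.

Evaluate $\Phi$ at $X/\lambda$, and abbreviate $y=y(D)$. We have $\nabla_Y\Phi=(-y+\chi'(D)H)\nabla D$ with $\chi'H\le0$, so $\|\nabla_Y\Phi\|_F\ge y/2$. This block has $N=4r$ singular values, and passing to a submatrix cannot increase singular values. Hence

$$\|\nabla F(X)\|_{(k)}\ge\frac{\sqrt\vartheta}{2}\cdot\frac\alpha\lambda\cdot\frac y2=2\beta y.$$

Since $\nabla^2F=(\Lambda/C_3)\nabla^2\Phi$, it suffices to prove $\|\nabla^2\Phi\|_{\rm op}\le\psi(2y)$.

If $D\le1$, then $y=1$ and $\|\nabla^2\Phi\|_{\rm op}\le C_3\le\psi(2)$ by (19).

If $D>1$, then $\Phi=\phi(D)$, and (17) gives

$$\|\nabla^2\Phi\|_{\rm op}\le\frac94|y'|+\frac y{4D}\le\frac9{16}\psi(y)+\frac y{4D}.$$

It remains to check that $y/D\le\psi(2y)$. For $y\ge1/4$ this follows from (19). For $y<1/4$, the slope has fallen from $2y$ to $y$ at speed at most $\psi(2y)/4$, so $D\ge4y/\psi(2y)$. □

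### C.4 Proof of Theorem 4.2

**Simulating the oracle.** The value $F(X)$ is determined by $X$, $f(p)$ and $f(q)$, where $p,q$ are read from $X/\lambda$. The gradient of $\Phi$ is affine in $\nabla f(p)$ and $\nabla f(q)$. Their coefficients are bounded by absolute constants, and all coefficients are determined by the same data. Substituting two independent oracle responses for $f$ gives an unbiased estimate of $\nabla F(X)$, with variance at most $C(\alpha\varsigma/\lambda)^2$. Choose $\varsigma=c\sigma\lambda/\alpha$ so that this is at most $\sigma^2$.

Any algorithm for $F$ thereby becomes an algorithm for $f$ with two queries for each of its own. We count its output as one more query.

**Excluding solutions.** Let $X=BA$ satisfy $F(X)\le F(X_0)+\Delta$. At $X/\lambda$ we have $D<0$ by (18), so $\Phi=\phi(D)+H$ nearby. Also $\Phi\le2K_0=K$, and hence $H<K$. Suppose that $\|\nabla f(p)\|,\|\nabla f(q)\|>\omega$.

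For factor solutions take $\omega=b^2\lambda\epsilon^2/\alpha^2$. The chain rule gives $\nabla_BJ=\nabla F\,A^\top$ and $\nabla_AJ=B^\top\nabla F$, which proves (3). The matrix $\nabla F$ is block diagonal, so the $Z$-block of $\nabla F\,X^\top\nabla F$ is $(\alpha^2/\lambda)M$. By Lemma C.2,

$$\frac12\|\nabla J\|_F^2\ge\|\nabla_BJ\,\nabla_AJ\|_*\ge\frac{\alpha^2}{\lambda}\cdot\frac{\omega}{b^2}=\epsilon^2.$$

For tangent solutions take $\omega=3\lambda\epsilon/\alpha$. Then (16) gives $\mathcal T(X)>\epsilon$. In neither case is $(B,A)$ an $\epsilon$-solution.

**Counting queries.** In both cases, up to absolute constants,

$$\omega\asymp\frac{\nu}{\sqrt{\Lambda\Delta}},\qquad \frac\varsigma\omega\asymp\frac\sigma\nu,\qquad \|X_0\|_F\asymp\sqrt{\frac\Delta\Lambda}.$$

If $\nu\le c\sqrt{\Lambda\Delta}$, then $\omega$ is small enough for Lemmas C.1 and C.2, and $\|X_0\|_F\le\Delta/\nu$. Moreover $\omega^{-2}(1+\varsigma^2\omega^{-2})\asymp\Lambda\mathcal N$. By Lemma C.1, an algorithm with at most $c\Lambda\mathcal N$ queries fails with probability at least $3/4$, averaged over $f$. It therefore fails with at least that probability for some fixed $f$. □

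### C.5 Proof of Proposition 5.2

Use the construction for factor solutions with $N=1$ and with $\vartheta$ replaced by $1$. The block $Y$ is now a scalar, so the proof of Lemma C.3 shows that $F$ is $(\ell,1)$-smooth, with $\Lambda=L(c_2\Delta)$. Add unused rows and columns so that $m,n\ge r+2$, and place $Y$ at the entry $(m,n)$.

Each of $\ker B_0^\top$ and $\ker A_0$ contains a unit vector orthogonal to $e_1$. The update (4) and Definition 3.1 are invariant under orthogonal changes of row and column coordinates. After such changes, which may be taken to fix $e_1$, we can assume $B_0^\top e_m=0$ and $A_0e_n=0$.

Every oracle response vanishes in its last row and last column, except at $(m,n)$. By induction, (4) keeps $B_t^\top e_m=0$ and $A_te_n=0$ for all stepsizes. Thus $Y=0$ and $D=-1/2$ at every iterate. This replaces (18) in Section C.4. Since every iterate is a query, the rest of that argument applies to all iterates at once. □

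## D Comparison with Existing LoRA Convergence Theory

Table 2: Guarantees for the factor gradient, with exact gradients or bounded-variance noise.

| Reference | Smoothness | Rates (exact, noisy) | Scope of lower bound | Dependence on $\ell$ and $r$ |
|---|---|---|---|---|
| Wang et al. (2026) | Global | $O(\epsilon^{-4})$, $O(\epsilon^{-8})$ | No matching bound | Not addressed |
| Anonymous (2026) | Sub-quadratic $\ell$ | $\Theta(\epsilon^{-4})$, $\Theta(\epsilon^{-8})$ | Stepsize rules for (4) at rank one | Upper bounds in $\ell$; no rank dependence |
| This paper | $(\ell,k)$-smooth | $\Theta(\epsilon^{-4})$, $\Theta(\epsilon^{-8})$ | All randomized algorithms at every rank | Tight under Assumption 3.2 |

For $(L_0,L_1)$-smooth losses and small $\epsilon$, the iteration bound supplied by Theorem 4.1 of Anonymous (2026) is at least of order $(L_0+L_1^2\Delta)^2\Delta^4\epsilon^{-4}$. Corollary 5.1 gives the optimal value $(L_0+L_1^2\Delta)\Delta^3\epsilon^{-4}$ for the same smoothness class.

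The lower bounds of Anonymous (2026) need no condition on the loss of the output, because their algorithms are confined to the update (4). Ours use the condition in Definition 3.3 and place no restriction on the algorithm. The $O(\epsilon^{-6})$ rate of Wang et al. (2026) assumes a mean-square smooth oracle and so is consistent with Theorem 4.2.
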